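# A Short Proof of the Consistency of Lossy Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lossy maximum likelihood estimator selects from a family $\{Q_\theta\}_{\theta\in\Theta}$ a distribution that maximizes

$$Q_\theta(B(X_1^n,D)),$$

the probability of reproducing the data $X_1^n$ within distortion $D$. Harrison (2003) proved that these estimators converge almost surely to the set of optimal parameters, both for the family of all memoryless distributions and for parametric families with memory. We give a short, self-contained proof of both theorems under their original hypotheses. A single uniform Chernoff bound supplies the local analysis and both compactness arguments.

## 1 Introduction

The classical likelihood of independent observations is a product, so the law of large numbers applies to its logarithm. Wald (1949) [13] proved the consistency of the maximum likelihood estimator (MLE) by maximizing each factor separately over a set of parameters before applying that law.

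In lossy data compression, Kontoyiannis and Zhang (2002) [10] identify the ideal code length as

$$-\log Q_\theta(B(X_1^n,D)).$$

Its minimizers are the *lossy MLEs* of Harrison and Kontoyiannis (2002) [6]. The probability of a distortion ball is not a product, and the analysis of lossy MLEs has been correspondingly longer.

Harrison (2003) [3, Theorems 4.4 and 4.8] proves their consistency in a nonparametric and in a parametric setting. Both proofs import an epi-convergence theorem from a companion report [4]. The nonparametric proof also needs a second epi-convergence theorem and a representation of the rate function as an attained minimum of relative entropies. It shows that the output marginals of the optimal couplings are tight, and then transfers tightness to the estimators. Harrison and Kontoyiannis (2008) [7] treat minimizers of the empirical rate function for memoryless families under the same compactness hypotheses. They rely on the work of Harrison (2008) [5] on the generalized asymptotic equipartition property (AEP).

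Our proof uses none of these results, and involves no couplings, relative entropies or tightness estimates. We prove one lower bound on the code length, uniform over an arbitrary set $V$ of parameters, and use it three times.

- Taking $V$ to be a small neighborhood gives the local lower bound.
- Taking $V$ to be the complement of a relatively compact set gives compactness in the parametric case.
- Taking neighborhoods after adding a point at infinity to the alphabet gives compactness in the nonparametric case. A limit that keeps only mass $c$ on the original alphabet pays an extra $-\log c$ nats per symbol.

The matching upper bound is a hypothesis in the parametric case. In the nonparametric case it is needed only for distributions of full support, and we prove it directly.

The simplification lies in this reduction. The individual devices are older. The local bound is one half of the epi-convergence in [4]. We prove it by Wald's method, with the averaging over block offsets familiar from subadditive ergodic theory; a neighborhood argument for memoryless families is in [7]. Compactifying and then excluding defective distributions by rescaling goes back to the treatment of mixtures by Kiefer and Wolfowitz (1956) [9], as presented by Chen (2017) [2, Section 2.2]. Yang et al. (2023) [14] discuss the link between mixtures and rate-distortion theory. Zou et al. (2026) [15, Remark 4] observe that a point at infinity yields the existence of an optimal reproduction distribution. Our upper bound is a special case of the generalized AEP [5]. Its proof uses the tilting argument of Sievers (1969) [12] and Plachky and Steinebach (1975) [11], and a boundary computation from [5].

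We use only textbook measure theory, including the following facts [1, 8].

- *Ergodic theorem.* If $(X_n)$ is stationary and ergodic and $g$ is measurable and bounded above, then $\frac1n\sum_{k=0}^{n-m}g(X_{k+1}^{k+m})\to Eg(X_1^m)\in[-\infty,\infty)$ almost surely (a.s.).
- *Compactness.* The one-point compactification of a locally compact separable metric space is compact and metrizable. So is the space of probability measures on a compact metric space, under weak convergence.
- *Portmanteau theorem.* Probability measures $\theta_k$ on a metric space converge weakly to a probability measure $\theta$ if and only if $\liminf_k\theta_k(G)\ge\theta(G)$ for every open $G$.

## 2 Convergence of Minimizers

We first isolate the standard deterministic step. Let $(\Theta,\nu)$ be a metric space. For $A\subset\Theta$, the notation $\theta_n\to A$ means $\inf_{\theta\in A}\nu(\theta_n,\theta)\to0$, which forces $A$ to be nonempty. All propositions are proved in the Appendix.

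**Proposition 2.1.** Let $f_n,f:\Theta\to[0,\infty]$, with $r:=\inf f<\infty$. Suppose that

$$\limsup_n\ \inf f_n\le r, \tag{2.1}$$

and that, for all $n_k\to\infty$ and all sequences $(\theta_k)$ in $\Theta$,

$$\theta_k\to\theta\quad\Longrightarrow\quad\liminf_k f_{n_k}(\theta_k)\ge f(\theta), \tag{2.2}$$

$$\limsup_k f_{n_k}(\theta_k)\le r\quad\Longrightarrow\quad(\theta_k)\text{ has a convergent subsequence}. \tag{2.3}$$

Then $\inf f_n\to r$. Moreover, every sequence $(\theta_n)$ with $\limsup_n f_n(\theta_n)\le\limsup_n\inf f_n$ is relatively compact and satisfies $\theta_n\to\{f=r\}$ and $f_n(\theta_n)\to r$.

## 3 Lossy MLEs

The setting is that of [3]. The source $(X_n)_{n\ge1}$ is stationary and ergodic, with alphabet $(S,\mathcal S)$ and first marginal $P_1$. The reproduction alphabet is $(T,\mathcal T)$, the distortion $\rho:S\times T\to[0,\infty)$ is product measurable, and $D\ge0$ is fixed. A separable metric space $(\Theta,\nu)$ indexes the laws $Q_\theta$ of a $T$-valued process $(Y_n)_{n\ge1}$. We write $E_\theta$ for expectation under $Q_\theta$ and $E$ for expectation over the source. A statement holds a.s. if it holds on a measurable set of probability one.

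Let $\rho_n(x_1^n,y_1^n):=\frac1n\sum_{k=1}^n\rho(x_k,y_k)$ and $B(x_1^n,D):=\{y_1^n:\rho_n(x_1^n,y_1^n)\le D\}$. For $K\subset S$, let $B(K,M):=\bigcup_{x\in K}B(x,M)$. For $\lambda<0$, put

$$L_n(\theta):=-\frac1n\log Q_\theta(B(X_1^n,D)),\qquad Z_n(\theta,\lambda,x_1^n):=E_\theta e^{\lambda n\rho_n(x_1^n,Y_1^n)},$$

$$\Lambda_n(\theta,\lambda):=\frac1nE\log Z_n(\theta,\lambda,X_1^n),\qquad \Lambda^*(\theta):=\sup_{\lambda<0}\Big[\lambda D-\limsup_n\Lambda_n(\theta,\lambda)\Big].$$

Since $\Lambda_n\le0$, the supremum is nonnegative and is unchanged by admitting $\lambda=0$. Thus $\Lambda^*$ is the function $\Lambda^*_\infty$ of [3]. Since $\Lambda_n$ is nondecreasing in $\lambda$, the supremum may also be restricted to rational $\lambda$.

A sequence $(\hat\theta_n)$ of $\Theta$-valued functions of the source, not necessarily measurable, is a sequence of *lossy MLEs* if, a.s.,

$$\limsup_kL_{n_k}(\hat\theta_{n_k})\le\limsup_k\ \inf_\Theta L_{n_k}\quad\text{for every }n_k\to\infty. \tag{3.1}$$

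Our continuity assumption is that

$$Z_n(\cdot,\lambda,x_1^n)\text{ is continuous on }\Theta\text{ for all }n,\ \lambda<0\text{ and }x_1^n. \tag{3.2}$$

This follows from either of the two alternatives assumed in [3]. In the first, the finite-dimensional marginals of $Q_\theta$ are setwise continuous in $\theta$. In the second, they are weakly continuous, $T$ is a separable metric space and each $\rho(x,\cdot)$ is continuous. The integrand defining $Z_n$ is bounded and measurable in the first case, and bounded and continuous in the second.

Our mixing assumption is that each $Q_\theta$ is stationary and that, for one constant $1\le C<\infty$,

$$Q_\theta(A\cap A')\le C\,Q_\theta(A)Q_\theta(A')\quad\text{for all }\theta,\ n,\ A\in\sigma(Y_1^n),\ A'\in\sigma(Y_{n+1}^\infty). \tag{3.3}$$

In the next two propositions $\rho$ may also take the value $\infty$, with $e^{-\infty}=0$.

**Proposition 3.1.** Assume (3.2) and (3.3). For each nonempty $V\subset\Theta$, each $\lambda<0$ and each $m\ge1$, a.s.,

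$$\liminf_n\ \inf_{\theta\in V}L_n(\theta)\ \ge\ \lambda D-\frac1mE\log\Big[C\sup_{\theta\in V}Z_m(\theta,\lambda,X_1^m)\Big]. \tag{3.4}$$

Shrinking $V$ to a point gives the local bound.

**Proposition 3.2.** Assume (3.2) and (3.3). Then a.s., simultaneously for all $n_k\to\infty$ and all convergent sequences $\theta_k\to\theta$,

$$\liminf_kL_{n_k}(\theta_k)\ge\Lambda^*(\theta).$$

## 4 Consistency of Lossy MLEs

From now on, (2.1)–(2.3) refer to $f_n=L_n$ and $f=\Lambda^*$. Put $r:=\inf\Lambda^*$ and $\Theta^*:=\{\theta:\Lambda^*(\theta)=r\}$. A sequence of lossy MLEs is *consistent* if

$$\hat\theta_n\to\Theta^*\quad\text{a.s.} \tag{4.1}$$

If $r=\infty$, then $\Theta^*=\Theta$ and there is nothing to prove. If $r<\infty$, we will also show that

$$(\hat\theta_n)\text{ is relatively compact and }\lim_nL_n(\hat\theta_n)=\lim_n\inf_\Theta L_n=r\quad\text{a.s.} \tag{4.2}$$

Let $\Theta_{\lim}$ consist of those $\theta$ for which $\limsup_nL_n(\theta)\le\Lambda^*(\theta)$ a.s., and let $\Theta_s:=\{\theta:\Lambda^*(\theta)<s\}$. Consider the condition

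$$\Theta_{\lim}\cap\Theta_s\text{ is dense in }\Theta_s\text{ for every }s. \tag{4.3}$$

When $r<\infty$, it provides a point of $\Theta_{\lim}\cap\Theta_{r+1/j}$ for each $j\ge1$, so (2.1) holds a.s. Proposition 3.2 gives (2.2). Applying Proposition 2.1 to each realization yields the following.

**Corollary 4.1.** Assume (3.2), (3.3), (4.3) and $r<\infty$. If (2.3) holds a.s., then every sequence of lossy MLEs satisfies (4.1) and (4.2).

### 4.1 The nonparametric case

The hypotheses here are those of [3, Theorem 4.4]. The alphabet $T$ is a separable metric space with its Borel sets, and each $\rho(x,\cdot)$ is continuous. The space $\Theta$ consists of all probability measures on $T$, the metric $\nu$ is any metric for weak convergence, and $Q_\theta$ is i.i.d. with marginal $\theta$. Thus (3.2) holds, (3.3) holds with $C=1$, and $\Lambda_n=\Lambda_1$.

Let $\rho_0(x):=\inf_y\rho(x,y)$. This is measurable because the infimum can be taken over a countable dense set. Assume that

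$$E\rho_0(X_1)\ne D,\quad\text{or }\rho_0(X_1)\text{ is a.s. constant},\quad\text{or }r=\infty. \tag{4.4}$$

Assume also that for all $\epsilon,M>0$ there is a set $K=K(\epsilon,M)\in\mathcal S$ with

$$P_1(K)>1-\epsilon\quad\text{and}\quad B(K,M)\text{ relatively compact}. \tag{4.5}$$

Each assumption has one job. Both proofs exploit the linearity of $Z_1$ in $\theta$.

**Proposition 4.2.** Under (4.4), every $\theta$ of full support belongs to $\Theta_{\lim}$, and (4.3) holds.

**Proposition 4.3.** Under (4.5), if $r<\infty$, then (2.3) holds a.s.

Corollary 4.1 now gives the first theorem.

**Theorem 4.4.** Under the hypotheses of this subsection, every sequence of lossy MLEs satisfies (4.1). If $r<\infty$, it also satisfies (4.2).

### 4.2 The parametric case

Return to a general family, and assume (3.2), (3.3) and (4.3). Assume also that there are $\Delta>0$ and $K\in\mathcal S$, with $P_1(K)>D/(D+\Delta)$, such that

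$$A_\epsilon:=\{\theta:Q_\theta(Y_1\in B(K,D+\Delta))\ge\epsilon\}\text{ is relatively compact for every }\epsilon>0. \tag{4.6}$$

If $B(K,D+\Delta)$ is not measurable, read the probability as an outer probability. These are the hypotheses of [3, Theorem 4.8], with continuity in the weaker form (3.2).

**Proposition 4.5.** If $r<\infty$, then (2.3) holds a.s.

The second theorem follows, again by Corollary 4.1.

**Theorem 4.6.** Under the hypotheses of this subsection, every sequence of lossy MLEs satisfies (4.1). If $r<\infty$, it also satisfies (4.2).

### 4.3 Complements

Epi-convergence is the starting point of [3]. Here it is a by-product, as is the description of $\Theta^*$. Neither is needed for the theorems above.

**Proposition 4.7.** In either setting, $L_n$ a.s. epi-converges to $\Lambda^*$. That is, (2.2) holds, and every $\theta$ is the limit of a sequence $(\theta_n)$ with $\limsup_nL_n(\theta_n)\le\Lambda^*(\theta)$. If $r<\infty$, then $\Theta^*$ is nonempty and compact, and in the nonparametric case it is convex.

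The argument also covers the two variants in [3, Examples 4.3.5 and 4.3.6]. The first minimizes the approximate code length

$$R_n(\theta):=\sup_{\lambda<0}\Big[\lambda D-\frac1n\log Z_n(\theta,\lambda,X_1^n)\Big].$$

Display (A.1) below shows that $R_n\le L_n$ and that (3.4) holds for $R_n$. We derive (2.2) and (2.3) from (3.4), so both theorems hold with $R_n$ in place of $L_n$.

The second minimizes $L_n+F_n$ for penalties $F_n\ge0$. Adding such a penalty preserves (2.2) and (2.3). It also preserves (2.1), and hence both theorems, provided that for each $s>r$ some $\theta\in\Theta_{\lim}\cap\Theta_s$ has $F_n(\theta)\to0$.

## A Appendix

### A.1 Proof of Proposition 2.1

By (2.1), $\limsup_nf_n(\theta_n)\le r$. By (2.3), every subsequence of $(\theta_n)$ has a further subsequence $\theta_{n_k}\to\theta$. By (2.2),

$$r\le f(\theta)\le\liminf_kf_{n_k}(\theta_{n_k})\le\limsup_kf_{n_k}(\theta_{n_k})\le r.$$

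So $\theta$ is a minimizer and $f_{n_k}(\theta_{n_k})\to r$. The first subsequence was arbitrary, which proves the claims about $(\theta_n)$. Applying them to a sequence with $f_n(\theta_n)\le\inf f_n+1/n$ gives $\inf f_n\to r$. $\square$

### A.2 Proof of Proposition 3.1

Fix $\theta\in V$ and $n\ge m$. Write $Z_n:=Z_n(\theta,\lambda,X_1^n)$, and $z_k:=Z_m(\theta,\lambda,X_{k+1}^{k+m})$ for $0\le k\le n-m$. Approximation by simple functions extends (3.3) to $E_\theta[gh]\le C\,E_\theta g\,E_\theta h$ for nonnegative measurable $g(Y_1^j)$ and $h(Y_{j+1}^\infty)$.

For each residue $i$ modulo $m$, the blocks $\{k+1,\dots,k+m\}$ with $k\equiv i$ are disjoint. In the integrand of $Z_n$, discard the factors $e^{\lambda\rho(X_j,Y_j)}\le1$ that lie outside these blocks. Mixing and stationarity then give $Z_n\le\prod_{k\equiv i}(Cz_k)$. Multiplying over the $m$ residues gives $Z_n^m\le\prod_{k=0}^{n-m}(Cz_k)$.

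Markov's inequality gives $Q_\theta(B(X_1^n,D))\le e^{-n\lambda D}Z_n$. Hence

$$L_n(\theta)\ \ge\ \lambda D-\frac1n\log Z_n\ \ge\ \lambda D-\frac1{mn}\sum_{k=0}^{n-m}\log\Big[C\sup_{\theta'\in V}Z_m(\theta',\lambda,X_{k+1}^{k+m})\Big]. \tag{A.1}$$

The right side does not depend on $\theta$. By (3.2), the supremum can be taken over a countable dense subset of $V$, so it is measurable. The summands are at most $\log C$, and the ergodic theorem gives (3.4). $\square$

### A.3 Proof of Proposition 3.2

Fix a realization for which (3.4) holds for all $V$ in a countable base of $\Theta$, all rational $\lambda<0$ and all $m$. Given $\theta_k\to\theta$, choose decreasing basic neighborhoods $V_j$ of $\theta$ whose diameters tend to zero.

Each $V_j$ contains $\theta_k$ for all large $k$, and $\sup_{V_j}Z_m\downarrow Z_m(\theta,\lambda,\cdot)$ by (3.2). So (3.4) and monotone convergence give

$$\liminf_kL_{n_k}(\theta_k)\ge\lambda D-\Lambda_m(\theta,\lambda)-\frac{\log C}{m}.$$

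Take the lower limit as $m\to\infty$, and then the supremum over rational $\lambda<0$. $\square$

### A.4 Proof of Proposition 4.2

We first deduce (4.3) from the first assertion. Since $T$ is separable, it carries a probability measure $\mu$ of full support. For any $\theta$ and $0<t<1$, the mixture $\theta_t:=(1-t)\theta+t\mu$ has full support, and $\theta_t\to\theta$ as $t\downarrow0$. Also $Z_1(\theta_t,\lambda,x)\ge(1-t)Z_1(\theta,\lambda,x)$, so

$$\Lambda^*(\theta_t)\le\Lambda^*(\theta)-\log(1-t).$$

This gives (4.3).

Now fix $\theta$ of full support. We may assume that $R:=\Lambda^*(\theta)<\infty$. Write $Z_n(\lambda):=Z_n(\theta,\lambda,X_1^n)$ and $\Lambda(\lambda):=E\log Z_1(\lambda)$. Then

$$\lambda D-R\le\Lambda(\lambda)\le0. \tag{A.2}$$

As $\lambda\downarrow-\infty$,

$$\lambda^{-1}\log Z_1(\lambda)=-\log\big\|e^{-\rho(X_1,\cdot)}\big\|_{L^{|\lambda|}(\theta)}\ \downarrow\ \rho_0(X_1),$$

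because $\rho(X_1,\cdot)$ is continuous and $\theta$ has full support. The left side is integrable by (A.2), so $\Lambda(\lambda)/\lambda\to E\rho_0(X_1)$. Dividing (A.2) by $\lambda$ now shows that $E\rho_0(X_1)\le D$.

*Case 1: $E\rho_0(X_1)=D$.* By (4.4), $\rho_0(X_k)=D$ for all $k$, a.s. Monotone convergence as $\lambda\downarrow-\infty$ gives

$$R\ \ge\ -E\log\int e^{\lambda(\rho(X_1,y)-D)}\,\theta(dy)\ \uparrow\ -E\log\theta(B(X_1,D)).$$

The ball $B(X_1^n,D)$ contains $\prod_{k=1}^nB(X_k,D)$. Hence $L_n(\theta)\le-\frac1n\sum_{k=1}^n\log\theta(B(X_k,D))$, and the ergodic theorem gives $\limsup_nL_n(\theta)\le R$ a.s.

*Case 2: $E\rho_0(X_1)<D$.* The function $\log Z_1(\lambda)$ is convex, nondecreasing and differentiable on $(-\infty,0)$. Its difference quotients are monotone in the increment and integrable by (A.2). By dominated convergence, $\Lambda$ is differentiable. As $\Lambda$ is convex and nondecreasing, $\Lambda'$ is continuous, nondecreasing and nonnegative.

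Convexity and $\Lambda\le0$ give $\Lambda'(\lambda)\le\Lambda(\lambda)/\lambda$, which is less than $D$ for sufficiently negative $\lambda$. Therefore

$$\{\lambda<0:\Lambda'(\lambda)<D\}=(-\infty,\lambda_0)\quad\text{for some }\lambda_0\le0.$$

Fix $\lambda<\lambda_0$ and $a<\Lambda'(\lambda)$. Choose $0<h<|\lambda|$ so small that

$$\Lambda(\lambda+h)-hD<\Lambda(\lambda)\quad\text{and}\quad\Lambda(\lambda-h)+ha<\Lambda(\lambda). \tag{A.3}$$

For every real $v$,

$$1\le e^{n\lambda(a-v)}\mathbf 1\{v\le D\}+e^{nh(v-D)}+e^{nh(a-v)},$$

since the three terms cover the ranges $a\le v\le D$, $v>D$ and $v<a$, respectively. Multiply by $e^{n\lambda v}$, put $v=\rho_n(X_1^n,Y_1^n)$ and apply $E_\theta$:

$$Z_n(\lambda)\le e^{n\lambda a}Q_\theta(B(X_1^n,D))+e^{-nhD}Z_n(\lambda+h)+e^{nha}Z_n(\lambda-h).$$

Since $Q_\theta$ is i.i.d., the ergodic theorem gives $\frac1n\log Z_n\to\Lambda$ a.s. at the three points $\lambda$ and $\lambda\pm h$. By (A.3), the last two terms are $o(Z_n(\lambda))$. Thus, a.s.,

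$$\limsup_nL_n(\theta)\le\lambda a-\Lambda(\lambda)\le R+|\lambda|(D-a).$$

Along countable sequences, let $a\uparrow\Lambda'(\lambda)$ and then $\lambda\uparrow\lambda_0$. The error $|\lambda|(D-\Lambda'(\lambda))$ tends to zero. Indeed, if $\lambda_0<0$ then $\Lambda'(\lambda_0)=D$, and if $\lambda_0=0$ the error is at most $|\lambda|D$. $\square$

### A.5 Proof of Proposition 4.3

The set $S_0:=\bigcap_{M\in\mathbb N}\bigcup_{j\in\mathbb N}K(1/j,M)$ has $P_1$-measure one, so we may replace $S$ by $S_0$. Every ball $B(x,M)$ is then closed and relatively compact, hence compact. For a fixed $x$, the open sets $\{y:\rho(x,y)<M\}$ cover $T$, so $T$ is locally compact.

Let $\bar T:=T\cup\{\infty\}$ be its one-point compactification, with $\infty$ isolated if $T$ is already compact. Set $\rho(x,\infty):=\infty$. Because the balls are compact, $e^{\lambda\rho(x,\cdot)}$ is continuous on $\bar T$ for $\lambda<0$.

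Let $\bar\Theta\supset\Theta$ be the compact metrizable space of probability measures on $\bar T$. The i.i.d. family that it indexes satisfies (3.2) and (3.3), and its functions $L_n$ and $\Lambda^*$ extend the original ones. Fix a realization for which the conclusion of Proposition 3.2 holds on $\bar\Theta$.

Suppose that $\theta_k\in\Theta$, $n_k\to\infty$ and $\limsup_kL_{n_k}(\theta_k)\le r$. Pass to a subsequence that converges in $\bar\Theta$. Write its limit as $\bar\theta=c\theta+(1-c)\delta_\infty$, with $\theta\in\Theta$ and $0\le c\le1$. Since $Z_1(\bar\theta,\lambda,x)=cZ_1(\theta,\lambda,x)$, Proposition 3.2 gives

$$r\ \ge\ \Lambda^*(\bar\theta)\ =\ \Lambda^*(\theta)-\log c\ \ge\ r-\log c.$$

As $r<\infty$, we conclude that $c=1$. Open subsets of $T$ are open in $\bar T$, so by the portmanteau theorem the subsequence converges to $\theta$ in $\Theta$. $\square$

### A.6 Proof of Proposition 4.5

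Put $M:=D+\Delta$, so that $MP_1(K)>D$. Choose $\lambda<0$ with

$$|\lambda|\big(MP_1(K)-D\big)-\log(2C)>r.$$

Let $\epsilon:=e^{\lambda M}$ and $V:=\Theta\setminus A_\epsilon$. If $V$ is empty, then $\Theta$ is compact and we are done. Otherwise, for $\theta\in V$ and $x\in K$,

$$Z_1(\theta,\lambda,x)\le Q_\theta(Y_1\in B(x,M))+e^{\lambda M}\le2e^{\lambda M}.$$

For $x\notin K$ we have $Z_1\le1$. So (3.4) with $m=1$ gives, a.s.,

$$\liminf_n\ \inf_VL_n\ge\lambda D-\lambda MP_1(K)-\log(2C)>r.$$

On this event, any sequence with $n_k\to\infty$ and $\limsup_kL_{n_k}(\theta_k)\le r$ eventually lies in the relatively compact set $A_\epsilon$. $\square$

### A.7 Proof of Proposition 4.7

For each rational $s$, choose a countable dense subset of $\Theta_{\lim}\cap\Theta_s$, and let $G$ be the union of these sets. Fix a realization for which $\limsup_nL_n\le\Lambda^*$ on $G$, (2.2) holds and, if $r<\infty$, (2.1) and (2.3) hold.

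If $\Lambda^*(\theta)=\infty$, take $\theta_n=\theta$. Otherwise, (4.3) provides $\theta^j\in G$ with $\theta^j\to\theta$ and $\Lambda^*(\theta^j)<\Lambda^*(\theta)+1/j$. Choose $N_1<N_2<\cdots$ so that $L_n(\theta^j)<\Lambda^*(\theta)+1/j$ for $n\ge N_j$. Setting $\theta_n:=\theta^j$ for $N_j\le n<N_{j+1}$ proves epi-convergence.

Let $r<\infty$. Then $\Theta^*$ is nonempty by Proposition 2.1. Given $\theta_k^*\in\Theta^*$, the preceding paragraph provides $n_k\uparrow\infty$ and $\theta_k$ with $\nu(\theta_k,\theta_k^*)<1/k$ and $L_{n_k}(\theta_k)<r+1/k$. By (2.3) and (2.2), a subsequence of $(\theta_k)$, and hence of $(\theta_k^*)$, converges to a point of $\Theta^*$. So $\Theta^*$ is compact.

In the nonparametric case $-\log Z_1$ is convex in $\theta$. Hence $\Lambda^*$ is convex, and so is $\Theta^*$. $\square$

## References

[1] Patrick Billingsley. *Convergence of Probability Measures.* Wiley, second edition, 1999.

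[2] Jiahua Chen. Consistency of the MLE under mixture models. *Statistical Science*, 32(1):47–63, 2017. arXiv:1607.01251.

[3] Matthew Harrison. The convergence of lossy maximum likelihood estimators. APPTS #03-5, Brown University, July 2003.

[4] Matthew Harrison. Epi-convergence of lossy likelihoods. APPTS #03-4, Brown University, April 2003.

[5] Matthew Harrison. The generalized asymptotic equipartition property: necessary and sufficient conditions. *IEEE Transactions on Information Theory*, 54, 2008. Extended version, arXiv:0711.2666.

[6] Matthew Harrison and Ioannis Kontoyiannis. Maximum likelihood estimation for lossy data compression. In *Proceedings of the 40th Allerton Conference on Communication, Control and Computing*, pages 596–604, 2002.

[7] Matthew Harrison and Ioannis Kontoyiannis. Estimation of the rate-distortion function. *IEEE Transactions on Information Theory*, 54, 2008. Extended version, arXiv:cs/0702018.

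[8] Olav Kallenberg. *Foundations of Modern Probability.* Springer, second edition, 2002.

[9] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27(4):887–906, 1956.

[10] Ioannis Kontoyiannis and Junshan Zhang. Arbitrary source models and Bayesian codebooks in rate-distortion theory. *IEEE Transactions on Information Theory*, 48(8):2276–2290, 2002.

[11] D. Plachky and J. Steinebach. A theorem about probabilities of large deviations with an application to queuing theory. *Periodica Mathematica Hungarica*, 6:343–345, 1975.

[12] Gerald L. Sievers. On the probability of large deviations and exact slopes. *Annals of Mathematical Statistics*, 40(6):1908–1921, 1969.

[13] Abraham Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.

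[14] Yibo Yang, Stephan Eckstein, Marcel Nutz and Stephan Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908, 2023.

[15] Jiayang Zou, Luyao Fan, Jiayang Gao and Jia Wang. Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets. arXiv:2601.07246, 2026.
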